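# SHARP RATES FOR WINDOW ESTIMATES WHEN THE DIFFERENCE QUOTIENTS OF A REGRESSION FUNCTION HAVE ONLY MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression function $m$ on $\mathbb R^d$ is estimated in mean square under three moment bounds: one of order $p>2$ on the response, one on the covariate, and one on the quotient $|m(X)-m(X_1)|/\Delta(|X-X_1|)$ at two independent covariates. Neither continuity nor a density is assumed. For moments of the quotient of finite order, an integral test on $\Delta$ decides whether a uniform rate exists. When $\Delta$ is a power above the critical one, the worst-case risk of the window estimate at every width and the minimax risk are found up to constant factors. In that case the conditions under which a fixed width is optimal are determined, and a variable window attains the minimax rate with only $p$ known.

## INTRODUCTION

Spiegelman (1977) proposed that moments can replace smoothness in the analysis of window estimates. His Lemma and Theorems 2–4 bound the risk on the line by moments of the response, the covariate and the difference quotients. He gave no lower bounds, and his Theorem 2 needs a correction (see the Comment).

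Later work proved universal consistency (Devroye and Wagner (1980), Spiegelman and Sacks (1980)). The closest results on rates each keep a supremum or a density in their hypotheses.

- Kohler, Krzyżak and Walk (2009) allow any design with enough moments, but take $m$ bounded and Hölder, with bounded conditional variance.
- Ashlagi, Gottlieb and Kontorovich (2021) and Hanneke, Kontorovich and Kornowski (2023, 2024) average the difference quotient over one argument and take its supremum over the other. Their data are bounded and their rates are given up to logarithms. The 2023 paper reports knowing no distribution-free bound for Sobolev-type averages.
- Shi, Balasubramanian and Polonik (2024) and Nguyen et al. (2026) average over both arguments, with respect to Lebesgue measure, and require a regular design density.

Here both arguments may be averaged with respect to an arbitrary unknown design, and every upper bound has a matching lower bound. Theorem 1 is the integral test. For powers above the critical one, Theorem 2 gives the sharp form of Spiegelman's bound in every dimension. Theorems 3–5 give the minimax rate, the criterion for fixed windows, and adaptation.

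## GENERAL FRAMEWORK

Let $(\Theta,X),(\Theta_1,X_1),\dots,(\Theta_n,X_n)$ be independent and identically distributed in $\mathbb R\times\mathbb R^d$, and let $\mu$ be the law of $X$. Put
$$m(x)=E[\Theta\mid X=x],\qquad \sigma^2(x)=E[\Theta^2\mid X=x],\qquad \mathcal R(\delta)=E(\delta(X)-m(X))^2 .$$
For a nondecreasing $\Delta:(0,\infty)\to(0,\infty)$ define
$$K(x,y)=\frac{|m(x)-m(y)|}{\Delta(|x-y|)},\qquad K(x,x)=0,\qquad G(x)=\|K(x,\cdot)\|_{L^u(\mu)} .$$
Fix $2<p\le\infty$, $0<q\le\infty$, $0<r<\infty$ and $0<u\le\infty$. The class $\mathcal P$ consists of all laws with
$$\|\sigma(X)\|_p\le1,\qquad \big\||X|\big\|_q\le1,\qquad \|G(X)\|_r\le1 .$$
The first condition follows from $\|\Theta\|_p\le1$. For $r=u$ the last is $EK(X,X_1)^r\le1$. Spiegelman's $K$ and $\Delta$ are the squares of these, so his case is $r=u=4$.

Write
$$\kappa=\frac2p,\qquad \gamma=\frac1{1+d/q},\qquad \rho_0=1-\gamma(1-\kappa).$$
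Let $L(t)=\log(2+t)$ if $q<\infty$, and $L(t)=1$ if $q=\infty$. The **power case** means that $\Delta(h)=h^\alpha$ and $s=\alpha-d/u>0$. In that case put
$$\tau=\min\Big\{\kappa,\ \frac2{r\vee u}+\frac{2\alpha}q\Big\},\qquad \eta=\frac2r+\frac2{u\gamma},$$
$$\beta=\eta+\frac{2s}q=\frac2r+\frac2u+\frac{2\alpha}q,\qquad \Gamma=\beta+\frac{2s\kappa}d .$$
Note that $\beta>\tau$. Outside the power case put $\tau=\kappa$. Constants $c,C$, and those implied by $\asymp$, depend on $d$ and the fixed exponents, but not on $n$, the width or the law.

**The estimates.** Put $X_0=X$ and
$$F(h)=\frac{\#\{0\le i\le n:\ |X_i-X|\le h\}}{n+1}.$$
For $0\le\rho<1$ and $\varepsilon>0$, enlarge the window until a geometric mean of its mass and volume reaches $\varepsilon$:
$$H=\min\{h>0:\ F(h)^\rho h^{d(1-\rho)}\ge\varepsilon\}.$$
If $\rho>0$, define $w$ by $w^\rho H^{d(1-\rho)}=\varepsilon$. If $\rho=0$, put $w=F(H)$. Let $V=1\vee(H^d/w)$, which acts as a reciprocal empirical density. In both cases
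$$F(H-)\le w\le F(H),\qquad 1/w\le V^{1-\rho}/\varepsilon,\qquad H^d\le\varepsilon V^\rho. \tag{1}$$
With $W_i=1\{|X_i-X|\le H\}$, $N=\sum_{i=1}^nW_i$ and $v\ge1$, set
$$\delta_n=1\{V\le v\}\ \frac{\sum_{i=1}^n\Theta_iW_i}{1\vee N}.$$
The choice $\rho=0$, $\varepsilon=b^d$, $v=\infty$ gives the ordinary estimate $\delta_{n,b}$ with closed windows of radius $b$.

Let $X'$ be drawn uniformly from the $N+1$ points of $X_0,\dots,X_n$ in the window, and put $D=|m(X')-m(X)|$. Appendix 1 proves that
$$Ef(X')\le C\,Ef(X)\qquad\text{for all } f\ge0, \tag{2}$$
and that, if $\varepsilon\le2^{-\rho}$,
$$P(V>t)\le Ct^{-\gamma},\qquad E(V\wedge t)^\gamma\le CL(t)^\gamma\qquad(t>0). \tag{3}$$
These constants do not depend on $\rho$ or $\varepsilon$.

## STATEMENT AND PROOFS OF THE LEMMAS AND THEOREMS

**Lemma 1.** Let $\varepsilon\le2^{-\rho}$ and $1\le v<\infty$. On $\mathcal P$,
$$\mathcal R(\delta_n)\le C\Big\{\frac{A(v)}{n\varepsilon}+E[D^2;V\le v]+v^{-\gamma(1-\tau)}\Big\},\qquad
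A(v)=\begin{cases}1,&\rho>\rho_0,\\ L(v)^{1-\rho_0},&\rho=\rho_0,\\ v^{\rho_0-\rho},&\rho<\rho_0.\end{cases}$$
The middle expression is valid for all $\rho\ge\rho_0$, with $C$ independent of $\rho$.

*Amplification.* For a fixed window with $n^{-1/d}\le b\le1$ one has $V\le(n+1)b^d$, so $v=(n+1)b^d$ may be used. Also $\rho_0=0$ only if $p=q=\infty$. Hence
$$\mathcal R(\delta_{n,b})\le C\{(nb^d)^{-\gamma(1-\kappa)}+ED^2\}. \tag{4}$$

*Proof of Lemma 1.* The first step is
$$\|m(X)\|_{2/\tau}+\|D\|_{2/\tau}\le C. \tag{5}$$
By (2) it suffices to bound $m$. Since $|m|\le\sigma$, only the power case with $\tau<\kappa$ needs proof.

For large $C_0$, the set $S$ on which $|y|$, $|m(y)|$ and $G(y)$ are at most $C_0$ has $\mu(S)\ge1/2$. For $y\in S$,
$$|m(x)|\le C_0+K(x,y)(C_0+|x|)^\alpha .$$
Fixing $y$ bounds the factor $K$ in $L^u(\mu)$. Choosing instead, for each $x$, a $y\in S$ with $K(x,y)\le CG(x)$ bounds it in $L^r(\mu)$. Hölder's inequality gives (5).

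Now condition on $X_0,\dots,X_n$. If $V\le v$ and $N\ge1$, the conditional risk is at most
$$\frac1{N^2}\sum_{i=1}^nW_i\sigma^2(X_i)+\frac1N\sum_{i=1}^nW_i(m(X_i)-m(X))^2 .$$
If $N=0$, it is $m(X)^2\le\sigma^2(X')$. Therefore, for every $\varepsilon$ and $v$,
$$\mathcal R(\delta_n)\le4E\Big[\frac{\sigma^2(X')}{N+1};V\le v\Big]+2E[D^2;V\le v]+E[m(X)^2;V>v]. \tag{6}$$
By (3) and (5), the last term is at most $Cv^{-\gamma(1-\tau)}$. By (1), (2) and Hölder's inequality, the first is at most
$$\frac C{n\varepsilon}\{E(V\wedge v)^z\}^{1-\kappa},\qquad z=\frac{1-\rho}{1-\kappa}=\gamma+\frac{\rho_0-\rho}{1-\kappa}.$$
By (3), this expectation is at most $C$ if $z<\gamma$, at most $CL(v)^\gamma$ if $z\le\gamma$, and at most $Cv^{z-\gamma}$ if $z>\gamma$. Q.E.D.

The term involving $D$ is treated next. For $\theta\ge1/u$ put $\ell=2/r+2\theta/\gamma$ and
$$\psi_\theta(\lambda)=\begin{cases}\lambda,&\ell<1,\\ \lambda L(1/\lambda)^{2\theta},&\ell=1,\\ \lambda^{(1-\tau)/(\ell-\tau)},&\ell>1.\end{cases}$$

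**Lemma 2.** In the power case let $\varepsilon\le2^{-\rho}$, $\theta\ge1/u$ and $0<\lambda\le1$. Suppose that $H^\alpha w^{-1/u}\le\lambda^{1/2}V^\theta$ whenever $V\le v$. Then on $\mathcal P$,
$$E[D^2;V\le v]\le C\psi_\theta(\lambda).$$
For fixed $\theta$, the constant is uniform for $\rho$ bounded away from 1.

*Amplification.* By (1), the hypothesis always holds with
$$\lambda=\varepsilon^{2s/d},\qquad \theta=\frac{\rho s}d+\frac1u,\qquad\text{and then}\qquad \ell=\Gamma+\frac{2s(\rho-\rho_0)}{d\gamma}. \tag{7}$$
For $\rho=0$ this value of $\ell$ is $\eta$.

*Proof of Lemma 2.* Put $Q=G(X)V^\theta$ and $Z=w^{1/u}K(X,X')/G(X)$, with $0/0=0$. Then
$$D_0:=D\,1\{V\le v\}\le\lambda^{1/2}ZQ .$$
If $u=\infty$, then $Z\le1$ almost surely and $Z$ can be dropped from what follows. Let $u<\infty$.

The variables $Z$ and $V$ are dependent, and resampling separates them. Replace $X_i$, $i\ge1$, by an independent copy, and mark the resulting quantities by a tilde. Since $X_0$ is always counted, $\tilde F\le2F$. If $\rho=0$, this gives $V\le2\tilde V$. If $\rho>0$, it gives $H^d\le2^{\rho/(1-\rho)}\tilde H^d$, while $H^d/w=(H^d/\varepsilon)^{1/\rho}$. In both cases $V\le2^{1/(1-\rho)}\tilde V$.

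Given $X$, the variable $\tilde V=\tilde V_i$ is independent of $X_i$ and is distributed as $V$. Also $w/(N+1)\le1/(n+1)$. Thus every $g\ge0$ that is nondecreasing in its second argument satisfies
$$E[Z^ug(X,V)]\le\frac1{n+1}\sum_{i=1}^nE\Big[\frac{K(X,X_i)^u}{G(X)^u}\,g(X,C\tilde V_i)\Big]\le Eg(X,CV). \tag{8}$$

Let $k=2/\ell$. Then $1/k=1/r+\theta/\gamma$, so $k<u$. By (3),
$$P(Q>t)\le P(G(X)>t^{k/r})+P(V^\theta>t^{k\theta/\gamma})\le Ct^{-k}.$$
By (8), $E[Z^u(Q\wedge t)^u]\le CE(Q\wedge t)^u\le Ct^{u-k}$. It follows that
$$P(ZQ>t)\le P(Q>t)+t^{-u}E[Z^u(Q\wedge t)^u]\le Ct^{-k}.$$
Hence $P(D_0>t)\le C\lambda^{k/2}t^{-k}$.

If $\ell<1$, then $k>2$, and integration gives $ED_0^2\le C\lambda$.

If $\ell>1$, put $M=\lambda^{1/(\ell-\tau)}$ and $T=M^{-\tau/2}$, so that $\lambda^{k/2}T^{-k}=M$. Integration and (5) give
$$ED_0^2\le E(D_0\wedge T)^2+CP(D_0>T)^{1-\tau}\le CM^{1-\tau}.$$

If $\ell=1$, then $u>2$, so $Z^2\le1+Z^u$. By (8), Hölder's inequality, (3) and (5),
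$$ED_0^2\le C\lambda E[G(X)^2(V\wedge t)^{2\theta}]+E[D^2;V>t]\le C\lambda L(t)^{2\theta}+Ct^{-\gamma(1-\tau)} .$$
Take $t=\lambda^{-1/(\gamma(1-\tau))}$. Q.E.D.

The first theorem allows any $\Delta$.

**Theorem 1.** Let $u<\infty$. If
$$\int_0^1h^{d-1}\Delta(h)^{-u}\,dh=\infty,$$
then $\sup_{\mathcal P}\mathcal R(\delta_{n,b})\to0$ whenever $b\to0$ and $nb^d\to\infty$. If the integral is finite, then $\inf_\delta\sup_{\mathcal P}\mathcal R(\delta)$, with the infimum over all estimates, is bounded away from zero.

*Proof.* Suppose the integral diverges. By (4) and (5), it suffices to show that $D\to0$ in probability, uniformly over $\mathcal P$. For every $y$,
$$D\le\{K(X,y)+K(X',y)\}\,\Delta(|X-y|+b).$$
Consequently
$$D^u\,\Phi(X)\le2^u\{G(X)^u+G(X')^u\},\qquad \Phi(x)=\int\Delta(|x-y|+b)^{-u}\mu(dy).$$
The right side of the inequality is uniformly bounded in probability, by (2). It remains to show that $\Phi(X)\to\infty$ uniformly in probability.

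Let $J$ be the largest integer with $b\le2^{-J-1}$. For $0\le k\le J$ put
$$g_k=\Delta(2^{-k})^{-u},\qquad a_k=2^{-kd}(g_k-g_{k-1}),\qquad f_k(x)=2^{kd}\mu\{y:|y-x|\le2^{-k-1}\},$$
with $g_{-1}=0$. Then $a_k\ge0$, and telescoping gives $\Phi\ge\sum a_kf_k$. Summation by parts gives
$$S:=\sum a_k\ge\tfrac12\sum 2^{-kd}g_k\to\infty .$$
For $R\ge1$, cover $\{|x|\le R\}$ by at most $C(2^kR)^d$ disjoint cubes of diameter $2^{-k-1}$. Each contributes at most $2^{-kd}$ to $E[1/f_k(X)]$. By the Cauchy–Schwarz inequality, $1/\Phi\le S^{-2}\sum a_k/f_k$. Thus
$$E[1/\Phi(X);\,|X|\le R]\le CR^d/S\to0 .$$
Since $|X|$ is uniformly bounded in probability, the first assertion follows.

Suppose the integral is finite. Let $X$ be uniform on $\{|x|\le1/2\}$. Divide this ball into $2n$ cells of equal mass, and let $\Theta=m(X)=\pm a$, with independent fair signs on the cells. For a small $a>0$ independent of $n$, all these laws lie in $\mathcal P$. The cell of $X$ contains no observation with probability at least $1/2$. Every estimate therefore has average risk at least $a^2/2$. Q.E.D.

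**Theorem 2.** In the power case, for all $n\ge1$ and $b>0$,
$$\sup_{\mathcal P}\mathcal R(\delta_{n,b})\asymp\min\big\{1,\ (nb^d)^{-\gamma(1-\kappa)}+B(b)\big\},\qquad
B(b)=\begin{cases}b^{2s},&\eta<1,\\ b^{2s}L(1/b)^{2/u},&\eta=1,\\ b^{2s(1-\tau)/(\eta-\tau)},&\eta>1.\end{cases}$$

*Proof.* The risk is always bounded, by (2) and (6). For $n^{-1/d}\le b\le1$ the upper bound follows from (4) and Lemma 2. For other $b$ the right side is of order one.

For the lower bound, first let $b>1/10$. Let $X$ take two values in the unit ball, at distance $1/10$ and with equal probabilities. Let $\Theta=a$ at one and $-a$ at the other, for a small constant $a$. The estimate is the same at both points, so its risk is at least $a^2$.

Now let $b\le1/10$, and use the laws and notation of Appendix 2. A maximal $4b$-separated subset of $\{0.6R_j\le|x|\le0.9R_j\}$ has $\asymp(R_j/b)^d$ points. Let $A_j$ consist of this set and its translate by a vector of length $b/2$. Put $\Theta=a_j$ on the set and $\Theta=-a_j$ on the translate, with equality in (11).

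The windows at a point and at its translate contain the same observations. Hence
$$\mathcal R(\delta_{n,b})\ge\frac1J\sum_jt_ja_j^2\ge\frac cJ\sum_j\min\{t_j^{1-\tau},\ J^{2/u}t_j^{1-\eta}b^{2s}\}.$$
The following choices make this at least $cB(b)$.

- If $\eta<1$, or $\eta=1$ and $q=\infty$, take $J=1$ and $t_1=1/2$.
- If $\eta>1$, take $J=1$ and $t_1=\frac12b^{2s/(\eta-\tau)}$.
- If $\eta=1$ and $q<\infty$, take $t_j=\frac124^{-q(j-1)}$ and $J=\lceil a\log(1/b)\rceil$, with $a>0$ so small that $t_J\ge b^s/2$.

For the other term put $b'=b\vee(n^{-1/d}/10)$, $J=1$ and $t_1=\frac12\{n(10b')^d\}^{-\gamma}$. Let $A_1$ be a maximal $4b'$-separated set as above, without translates. It has $\asymp nt_1$ points, each of mass $\asymp1/n$. On $A_1$ let $\Theta=\pm t_1^{-1/p}$ with equal probabilities, so that $m=0$.

The window at any point of $A_1$ contains exactly one observation with probability at least $c$. The risk is therefore at least $ct_1^{1-\kappa}\asymp\min\{1,(nb^d)^{-\gamma(1-\kappa)}\}$. Q.E.D.

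The next theorem concerns all estimates.

**Theorem 3.** In the power case, as $n\to\infty$,
$$\inf_\delta\sup_{\mathcal P}\mathcal R(\delta)\asymp\varphi_n:=\begin{cases}n^{-2s/(2s+d)},&\Gamma<1,\\ n^{-2s/(2s+d)}L(n)^{2\alpha/(2s+d)},&\Gamma=1,\\ n^{-2s/(2s+d^*)},&\Gamma>1,\end{cases}
\qquad d^*=d\,\frac{\Gamma-\tau}{1-\tau}.$$
The estimate $\delta_n$ attains this rate for suitable $\rho,\varepsilon,v$.

*Proof. Upper bound.* Put $M=\varphi_n^{1/(1-\tau)}$ and take $v\asymp M^{-1/\gamma}$. The last term in Lemma 1 is then of order $\varphi_n$. Apply Lemma 2 with (7).

If $\Gamma<1$, fix a rational $\rho\in(\rho_0,1)$ with $\ell<1$. The other two terms are $O(1/(n\varepsilon)+\varepsilon^{2s/d})$. Take $\varepsilon\asymp1/(n\varphi_n)$.

If $\Gamma=1$, take $\rho=\rho_0$ and $\varepsilon\asymp L^{1-\rho_0}/(n\varphi_n)$, where $L=L(n)$. The first term is of order $\varphi_n$. The second is at most a constant times
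$$\varepsilon^{2s/d}L^{2\theta}\asymp\{L/(n\varphi_n)\}^{2s/d}L^{2/u}=\varphi_n. \tag{9}$$

If $\Gamma>1$, fix a rational $\rho\in[0,\rho_0)$ with $\ell>1$. If $\rho_0=0$, take $\rho=0$ instead, and note that $L=1$. Choose $\varepsilon^{2s/d}\asymp M^{\ell-\tau}$. The second term is $O(M^{1-\tau})=O(\varphi_n)$. By (7), the first is of order
$$v^{\rho_0-\rho}/(n\varepsilon)\asymp M^{-(\Gamma-\tau)d/(2s)}/n=\varphi_n. \tag{10}$$

*Lower bound.* In Appendix 2, choose $a_j$ by
$$t_ja_j^2=c_2\min\big\{t_j^{1-\tau},\ J^{2/u}t_j^{1-\beta}N_j^{-2s/d},\ JN_jt_j^{-\kappa}/n\big\}.$$
Attach independent fair signs to the points of the sets $A_j$. At a point of $A_j$, let $\Theta$ take the values $\pm t_j^{-1/p}$, with mean $a_j$ times the sign. This is possible because $y_j:=a_jt_j^{1/p}\le1/2$. All these laws lie in $\mathcal P$.

The Kullback–Leibler divergence between two laws of the sample that differ in one sign is
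$$\frac{nt_j}{JN_j}\,y_j\log\frac{1+y_j}{1-y_j}\le\frac{4nt_jy_j^2}{JN_j}\le4c_2\le\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. Any guess of a sign is therefore wrong with probability at least $1/4$. A wrong sign costs at least $a_j^2$, so every estimate has average risk at least $(4J)^{-1}\sum_jt_ja_j^2$.

It remains to make all three entries of the minimum at least $c\varphi_n$.

- If $\Gamma<1$, or $\Gamma=1$ and $q=\infty$, take $J=1$, $t_1=1/2$ and $N_1=\lceil n\varphi_n\rceil$.
- If $\Gamma>1$, take $J=1$, $t_1=M$ and $N_1=\lceil M^{-(\beta-\tau)d/(2s)}\rceil$, and use the equality in (10).
- If $\Gamma=1$ and $q<\infty$, take $t_j=\frac124^{-q(j-1)}$, $J=\lceil a\log n\rceil$ and $N_j=\lceil n\varphi_nt_j^\kappa/J\rceil$. For small $a>0$ and large $n$, one has $t_J\ge\varphi_n$ and $n\varphi_nt_J^\kappa/J\ge1$. Now use $1-\beta=2s\kappa/d$ and the equality in (9). Q.E.D.

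**Theorem 4.** In the power case, $\inf_b\sup_{\mathcal P}\mathcal R(\delta_{n,b})\asymp\varphi_n$ if and only if one of the following holds:

1. $p=q=\infty$;
2. $\tau=\kappa$ and $\eta>1$;
3. $\tau=\kappa$, $\eta=1$ and $q\vee u=\infty$.

In particular, if $r=u\le p$ and $q<\infty$, a fixed width is rate optimal exactly when $r<4+2d/q$.

*Proof.* Apart from logarithms, Theorems 2 and 3 give the rates $n^{-1/\omega_0}$ and $n^{-1/\omega}$, where
$$\omega_0=\frac1{\gamma(1-\kappa)}+\frac d{2s}\,\frac{(1\vee\eta)-\tau}{1-\tau},\qquad \omega=1+\frac d{2s}\,\frac{(1\vee\Gamma)-\tau}{1-\tau}.$$
With $\chi=\kappa+d/q=d(\Gamma-\eta)/(2s)$,
$$\omega_0-\omega=\chi\Big(\frac1{1-\kappa}-\frac1{1-\tau}\Big)+\frac{d\{(1\wedge\Gamma)-(1\wedge\eta)\}}{2s(1-\tau)} .$$
Both terms are nonnegative. They vanish together exactly when $\chi=0$, or when $\tau=\kappa$ and $\eta\ge1$. In those cases $\varphi_n$ has no logarithm. The best fixed-width rate has a positive power of $\log n$ exactly when $\eta=1$ and $q,u<\infty$. Q.E.D.

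**Theorem 5.** For each $p>2$ and $d$ there is one sequence of estimates whose maximal risk over $\mathcal P$ is $O(\varphi_n)$ for all $(\alpha,q,r,u)$ in the power case.

*Proof.* Since $\varphi_{2n}\asymp\varphi_n$, suppose that $2n$ observations are available and that $n$ is large. From the first half compute $\delta_n$ for all fractions $\rho\in[0,1)$ with denominator at most $n$, and all $1/\varepsilon,v\in\{2,4,\dots,2^n\}$. Clip each estimate to $[-T,T]$ for $T=1,\dots,n$. This gives at most $n^5$ functions $f_i$, with clipping levels $T_i$. Put
$$\mathcal E_i=\int(f_i-m)^2d\mu,\qquad \pi_i=(\log n)^3\big\{T_i^2/n+(T_i^{2\kappa}/n)^{1/(1+\kappa)}\big\}.$$

*One candidate is good.* Use the parameters in the proof of Theorem 3, with $\varepsilon$ and $v$ rounded to powers of two. If $\Gamma=1$, also replace $\rho_0$ by a grid point in $[\rho_0,\rho_0+1/n]$. Since $v^{1/n}\to1$, Lemma 2 still applies with the original $\theta$ and with $\lambda=4\varepsilon^{2s/d}$. The risk remains $O(\varphi_n)$.

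Take $T=\lceil C_1M^{-\tau/2}\rceil$, where $C_1$ is the constant in (5). Then $P(|m(X)|>T)\le M$, so $E[m(X)^2;|m(X)|>T]\le C\varphi_n$. Thus the clipped candidate has $E\mathcal E_i\le C\varphi_n$.

Since $\beta>\tau$, one has $(1-\tau)\omega>1+\kappa-\tau$. Hence $nM\ge nM^{1+\kappa-\tau}\ge n^a$ for some $a>0$. It follows that
$$T^2/n\le C\varphi_nn^{-a},\qquad T^{2\kappa}/n\le C\varphi_n^{1+\kappa}n^{-a}.$$
So $T\le n$ and $\pi_i\le\varphi_n$.

*Selection.* Condition on the first half. The variable
$$\zeta_{ij}=(f_i(X)-\Theta)^2-(f_j(X)-\Theta)^2$$
has mean $\mathcal E_i-\mathcal E_j$. With $T=T_i\vee T_j$ and $\mathcal E=\mathcal E_i+\mathcal E_j$, Hölder's inequality gives
$$E\zeta_{ij}^2\le8\int(f_i-f_j)^2(T^2+\sigma^2)\,d\mu\le C(T^2\mathcal E+T^{2\kappa}\mathcal E^{1-\kappa}).$$
From the second half form an odd number $k\asymp(\log n)^2$ of disjoint blocks of size $\lfloor n/k\rfloor$. Let $\hat\zeta_{ij}$ be the median of the block averages of $\zeta_{ij}$. By the inequalities of Chebyshev and Hoeffding, outside an event of probability at most $n^{10}e^{-k/8}$, all pairs satisfy
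$$|\hat\zeta_{ij}-(\mathcal E_i-\mathcal E_j)|\le C(kE\zeta_{ij}^2/n)^{1/2}\le\tfrac12\mathcal E+\pi_i+\pi_j .$$
The last step is Young's inequality.

Put $S_{ij}=\hat\zeta_{ij}+\pi_i-\pi_j=-S_{ji}$, and select the index $I$ that minimizes $\max_jS_{ij}$. Outside the exceptional event, $S_{ij}\le\frac32\mathcal E_i-\frac12\mathcal E_j+2\pi_i$. So for every $i$,
$$\tfrac12\mathcal E_I-\tfrac32\mathcal E_i-2\pi_i\le S_{Ii}\le\max_jS_{ij}\le\tfrac32\mathcal E_i+2\pi_i .$$
Thus $\mathcal E_I\le6\mathcal E_i+8\pi_i$. Since always $\mathcal E_I\le(n+1)^2$, the exceptional event contributes $o(1/n)$. Take expectations, with $i$ the good candidate. Q.E.D.

## EXAMPLES

**Example 1.** The hypotheses of Spiegelman's Theorems 2 and 4 correspond to $d=1$, $p=r=u=4$ and $q=1+t$. Let $\Delta(h)=h^\alpha$. If $\alpha>1/4$, the minimax rate is
$$n^{-\frac q{q+1}\cdot\frac{4\alpha-1}{8\alpha}},$$
and the ordinary window estimate attains it with $b=n^{-1/(4\alpha)}$. If $\alpha=1/4$, uniform consistency is still possible. If $\alpha<1/4$, it is not.

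**Example 2.** Average Hölder smoothness with bounded data is covered by $r=1$ and $p=q=u=\infty$. The minimax rate is $n^{-\alpha/(\alpha+d)}$, with no logarithm, and a fixed window attains it. Hanneke, Kontorovich and Kornowski obtain this exponent without noise, and the exponent $\alpha/(2\alpha+d)$ with noise, both up to logarithms. Their results are stated for absolute loss. They also cover metric spaces and misspecified models, which are not treated here.

**Example 3.** Let $p=q=\infty$ and $r=u$. The hypothesis is then a fractional Sobolev bound of order $s$, with $\mu$ in place of Lebesgue measure. Here $\Gamma=4/r$, so the classical rate $n^{-2s/(2s+d)}$ holds uniformly over designs exactly when $r\ge4$. For $r=2$ the rate is $n^{-s/(s+d)}$.

**Example 4.** Let $u=\infty$ and $q<\infty$. The rate $n^{-2\alpha/(2\alpha+d)}$ is attainable exactly when
$$\frac1r+\frac\alpha q+\frac{2\alpha}{pd}<\frac12 .$$
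Kohler, Krzyżak and Walk obtain this rate for $\alpha\le1$ and $q>2\alpha$. Their uniform bounds on the Hölder quotient, on $m$ and on the conditional variance can therefore all be replaced by finite moments.

## COMMENT

In the present notation, Spiegelman's Theorem 2 asserts that $EK(X,X_1)^4=1$ implies
$$E\big[(m(X_1)-m(X))^2\ \big|\ |X_1-X|<b\big]\le6\Delta(b)^2 .$$
This is false. Take $X$ uniform on $[0,1]$, $\Delta(h)=h$ and $m(x)=a\sin(x/b)$. Then $K(x,y)\le a\min(1/b,2/|x-y|)$, so $EK^4\le Ca^4b^{-3}$. The normalization forces $a^2\ge cb^{3/2}$. The conditional expectation is of order $a^2$, which exceeds $6b^2$ for small $b$. The proofs above do not use that assertion.

Knowledge of $p$ cannot be dropped from Theorem 5. Take $q=\infty$ and $r=6$, and compare $(p,u)=(6,6)$ with $(p,u)=(3,\infty)$. For large $\alpha$, both minimax rates are $o(n^{-1/2})$.

Let $X$ equal a fixed unit vector with probability $n^{-3/4}$, and otherwise let $X=0$ and $\Theta=0$. Under the first law, $\Theta=a=cn^{1/8}$ at the unit vector. Under the second, this value is replaced by $-a(n^{1/4}-1)$ with probability $n^{-1/4}$, so that $m=0$. For small $c$ the two laws lie in the respective classes. Their samples can be coupled to agree with probability $(1-1/n)^n$, while their regression functions are at squared distance $c^2n^{-1/2}$. No estimate attains both rates.

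## CONCLUSIONS

Under the stated moment bounds on the data, a finite moment of the difference quotients yields a uniform rate precisely when the integral in Theorem 1 diverges. In the power case the exponents determine the minimax rate, including its logarithmic factor. For the moments that Spiegelman chose, his estimate attains that rate.

## Appendix 1. Two covering inequalities

For $0\le i\le n$, compute $H_i,w_i,N_i$ from the same $n+1$ points, with $X_i$ as center. Call an index set $S$ *close* if $|X_i-X_k|<H_i\vee H_k$ for all $i,k\in S$. Every close set satisfies
$$\sum_{i\in S}1/w_i\le n+1 .$$
Indeed, an index $k\in S$ with the smallest $w_k$ has the largest radius. The open ball of radius $H_k$ about $X_k$ thus contains every $X_i$ with $i\in S$, and (1) gives $|S|\le(n+1)w_k$.

*Proof of (2).* Cover $\mathbb R^d\setminus\{0\}$ by finitely many cones, in each of which any two vectors make an angle less than $60^\circ$. Two such vectors satisfy $|x-x'|<|x|\vee|x'|$.

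Fix $y$. For each cone, the indices with $X_i-y$ in the cone and $|X_i-y|\le H_i$ form a close set. So do the indices with $X_i=y$. Since $N_i+1\ge(n+1)w_i$,
$$\sum_i\frac{1\{|X_i-y|\le H_i\}}{N_i+1}\le C .$$
By exchangeability,
$$Ef(X')=\frac1{n+1}E\sum_kf(X_k)\sum_i\frac{1\{|X_i-X_k|\le H_i\}}{N_i+1}\le CEf(X).$$

*Proof of (3).* Let $\xi$ be the $\lceil(n+1)/2\rceil$-th smallest of $|X_0|,\dots,|X_n|$. Put $U_i=1+|X_i|+\xi$ and $U=U_0$. Since $F(U)\ge1/2$, $U\ge1$ and $\varepsilon\le2^{-\rho}$, one has $H\le U$. Likewise $H_i\le U_i$.

For $R\ge1$, consider the open balls of radius $H_i/2$ about those $X_i$ with $U_i\le R$. They lie in $\{|x|\le3R/2\}$. The indices of the balls containing any given point form a close set. Integrating over that point gives
$$\sum_{i:\,U_i\le R}H_i^d/w_i\le(n+1)(3R)^d .$$
By exchangeability, $E[V;U\le R]\le CR^d$.

If $q=\infty$, then $U\le3$, so $EV\le C$ and (3) follows. If $q<\infty$, then $\xi^q\le\frac2{n+1}\sum_i|X_i|^q$, so $EU^q\le C$. Only $t\ge1$ needs proof. With $R=t^{1/(q+d)}$,
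$$P(V>t)\le CR^d/t+CR^{-q}\le Ct^{-\gamma}.$$
Splitting the range of $U$ dyadically gives $E[VU^{-d};U\le R]\le C\log(2R)$. Since $d\gamma/(1-\gamma)=q$, Hölder's inequality yields
$$E(V\wedge t)^\gamma\le\{E[VU^{-d};U\le R]\}^\gamma(EU^q)^{1-\gamma}+t^\gamma P(U>R)\le CL(t)^\gamma .$$
Q.E.D.

## Appendix 2. A family of laws in $\mathcal P$

Assume the power case. Let $t_1,\dots,t_J\in(0,1/2]$ be such that the radii $R_j=t_j^{-1/q}$ satisfy $R_{j+1}\ge4R_j$. Thus $J=1$ if $q=\infty$.

Let $A_j$ consist of $N_j$ points of $\{R_j/2\le|x|\le R_j\}$, at mutual distances at least $c_1R_jN_j^{-1/d}$, where $c_1>0$ is fixed. For small $c_1=c_1(d)$, such sets exist for every $N_j\ge1$. Give each point of $A_j$ mass $t_j/(JN_j)$, and put the remaining mass at the origin.

Let $\Theta=0$ at the origin. On $A_j$, suppose that $|\Theta|\le t_j^{-1/p}$ and $|m|\le a_j$, where
$$t_ja_j^2\le c_2\min\{t_j^{1-\tau},\ J^{2/u}t_j^{1-\beta}N_j^{-2s/d}\}. \tag{11}$$
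*Then the law lies in $\mathcal P$, provided $c_2\le1/8$ is small enough in terms of $c_1$, $d$ and the exponents.*

*Proof.* For any $0<a\le\infty$, the function equal to $t_j^{-1/a}$ on $A_j$ and to zero at the origin has $L^a(\mu)$ norm one. This gives the conditions on $\sigma$ and $X$.

Let $x\in A_j$. By volume, the $i$-th nearest other point of $A_j$ is at distance at least $cR_j(i/N_j)^{1/d}$. Since $\alpha>d/u$, summing over $i$ (or maximizing, if $u=\infty$) gives
$$\|K(x,\cdot)1_{A_j}\|_u\le Ca_jR_j^{-\alpha}N_j^{\alpha/d}\Big(\frac{t_j}{JN_j}\Big)^{1/u}\le C\sqrt{c_2}\;t_j^{-1/r}.$$
As a function of $x$, this has $L^r(\mu)$ norm at most $C\sqrt{c_2}$.

A point of $A_j$ is at distance at least $R_j/4$ from the origin and from every earlier set. Let $f=a_jR_j^{-\alpha}$ on $A_j$, and $f(0)=0$. All remaining pairs then satisfy $K(x,y)\le4^\alpha\{f(x)+f(y)\}$. By (11) and the definition of $\tau$, one has $f\le\sqrt{c_2}\,t_j^{-1/(r\vee u)}$ on $A_j$. Hence $\|f\|_r$ and $\|f\|_u$ are at most $\sqrt{c_2}$.

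Combining the two parts gives $\|G\|_r\le C\sqrt{c_2}\le1$. Q.E.D.

## ACKNOWLEDGMENT

Several devices are borrowed. The cone argument is Stone's (1977). Balancing mass against volume recalls the partitions of Birman and Solomyak (1967) and the variable neighborhoods of Kpotufe (2011) and Zhao and Lai (2021). The integral test parallels compactness results for nonlocal energies under Lebesgue measure; see Jarohs and Weth (2018).

The minimax lower bound uses Assouad's method (see Tsybakov (2009)). A heavy atom beside a light net appears in Hanneke, Kontorovich and Kornowski (2023). The selector in Theorem 5 is a penalized form of the median-of-means comparison of Kwon, Lecué and Lerasle (2021), which Nguyen et al. (2026) also use.

## BIBLIOGRAPHY

Ashlagi, Y., Gottlieb, L.-A. and Kontorovich, A. (2021). Functions with average smoothness: structure, algorithms, and learning. arXiv:2007.06283.

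Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8.

Hanneke, S., Kontorovich, A. and Kornowski, G. (2023). Near-optimal learning with average Hölder smoothness. arXiv:2302.06005.

Hanneke, S., Kontorovich, A. and Kornowski, G. (2024). Efficient agnostic learning with average smoothness. arXiv:2309.17016.

Jarohs, S. and Weth, T. (2018). Local compactness and nonvanishing for weakly singular nonlocal quadratic forms. arXiv:1811.12850.

Kohler, M., Krzyżak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference* 139.

Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. arXiv:1110.4300.

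Kwon, J., Lecué, G. and Lerasle, M. (2021). A MOM-based ensemble method for robustness, subsampling and hyperparameter tuning. *Electron. J. Statist.* 15.

Nguyen, H. D., Westerhout, J., Nguyen, T. and Guo, X. (2026). Whole-space approximation and regression with ReLU networks. arXiv:2612.13351.

Shi, Z., Balasubramanian, K. and Polonik, W. (2024). Nonsmooth nonparametric regression via fractional Laplacian eigenmaps. arXiv:2402.14985.

Spiegelman, C. (1977). Rates of convergence for window estimates of a regression function. FSU Statistics Report No. 406.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* 8.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhao, P. and Lai, L. (2021). Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513.
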